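\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\vol}{vol}

\title{Sharp Dimension Thresholds for Possibilistic Variational Inference\\ with Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Possibilistic variational inference approximates a posterior possibility function from below or from above by optimizing a lower or an upper consistency bound (CBO). Its learning rule was derived for conjugate families with one natural parameter for each of the $d$ unknowns, and implemented only for isotropic Gaussians. In this work, we determine how much any other exponential family can improve on that choice. For the upper CBO, $d$ natural parameters do not suffice. In the Cauchy location model on $[-R,R]^d$, every such family understates the posterior precision by a factor of order $R^2/\log R$, so the isotropic Gaussian is optimal up to an absolute constant. One more parameter removes the loss entirely. Every regular model on a compact convex domain has a family with $d+1$ natural parameters whose members attain the optimum of the upper CBO and recover the full posterior precision matrix in the large-sample limit. For the lower CBO, the threshold is exactly $d$. Finally, no dimension is enough for the two bounds together. With $k\ge d$ parameters, the tightest sandwich $g^S\preceq g^\star\preceq g$ of the Cauchy posterior has $S=R^{2d/k}$ up to a logarithmic factor.
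\end{abstract}

\section{Introduction}

The accuracy of variational inference (VI) is limited by the family over which it searches. In the probabilistic setting, this limit is well understood for regular models with $d$ unknowns. Gaussians with a full covariance matrix recover the posterior in large samples, at the price of $d(d+3)/2$ parameters \citep{katsevich2024}. Factorized families are cheaper but misstate the uncertainty \citep{wang2019,margossian2024}.

In possibility theory \citep{zadeh1978}, integrals are replaced by suprema. \citet{singh2025} built a version of VI for this setting from a maxitive Donsker--Varadhan formula. It has two objectives, the lower and upper consistency bounds (CBOs), whose optimizers lie below and above the posterior respectively. The upper one is attractive because it never overstates what is known. Their candidates have the form $\exp(-\nu D_A(\theta\|\eta))$, where $D_A$ is a Bregman divergence, $\eta\in\R^d$ is the mode and $\nu$ counts observations. They implement the isotropic Gaussian case and list the other choices as untested.

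It is natural to ask how much those other choices could gain. The probabilistic answers do not apply, because optimality for a CBO is an inequality at \emph{every} parameter value. Regions of negligible possibility therefore restrict the curvature that a candidate can have at its mode, however large the sample is. We study this restriction for all exponential families with continuous sufficient statistics, including those designed for the model at hand.

\paragraph{Contributions.} We prove that $d$ natural parameters are too few for the upper CBO, both in finite samples and in the limit (Theorems~\ref{thm:finite} and~\ref{thm:lower}). We then construct, for every regular model, families that lose no precision at all, with $d+1$ parameters for the upper CBO and $d$ for the lower CBO (Theorem~\ref{thm:exact}). Both numbers are optimal. The statistics of these families are rough, and with smooth statistics the same property can require about $d^3/12$ parameters (Proposition~\ref{prop:necessary}). Lastly, we find the exact exponent in the trade-off between dimension and the tightness of a two-sided bound (Theorem~\ref{thm:sandwich}). Table~\ref{tab:summary} collects the results for one model.

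\begin{table}[ht]
\centering
\caption{Smallest factor of precision lost by an exponential family with $k$ natural parameters, in the Cauchy location model on $[-R,R]^d$. A value of $1$ means no loss.}
\label{tab:summary}
\begin{tabular}{lccc}
\toprule
 & Lower CBO & Upper CBO & Both together\\
\midrule
$k<d$ & $\infty$ & $\infty$ & $\infty$\\
$k=d$ & $1$ & $\asymp R^2/\log R$ & $\asymp R^2/\log R$\\
$k>d$ & $1$ & $1$ & $R^{2d/k+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.} Section~\ref{sec:primer} recalls the CBOs and Section~\ref{sec:setting} defines the loss of precision. Sections~\ref{sec:lower} to~\ref{sec:sandwich} state the results, which are discussed in Section~\ref{sec:discussion}. Related work is in Appendix~\ref{app:related} and the proofs are in Appendix~\ref{app:proofs}.

\section{Primer on Possibilistic Variational Inference}
\label{sec:primer}

Throughout, $\Theta\subset\R^d$ is compact and convex, with non-empty interior $\Theta^\circ$. For a symmetric matrix $Q$ we write $Q[x]\doteq x\tp Qx$. The symbol $\preceq$ denotes the pointwise order on functions and the positive semidefinite order on matrices.

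A \emph{possibility function} is a map $g:\Theta\to[0,1]$ with supremum $1$. A loss $\ell$ and a positive prior possibility function $\pi$ give the posterior $g^\star\doteq e^{-\ell}\pi/Z_{\max}$, where $Z_{\max}\doteq\sup e^{-\ell}\pi$. The two consistency bounds are
\[
\underline{\mathrm{CBO}}(g)\doteq\inf_\Theta\log\frac{e^{-\ell}\pi}{g}
\;\le\;\log Z_{\max}\;\le\;
\sup_\Theta\log\frac{e^{-\ell}\pi}{g}\doteq\overline{\mathrm{CBO}}(g).
\]
By \citet[Theorem~2]{singh2025}, the first inequality is an equality exactly when $g\preceq g^\star$, and the second exactly when $g\succeq g^\star$. We use their sign convention, $s=-1$ for the lower bound and $s=+1$ for the upper bound, and call $g$ \emph{$s$-optimal} when the corresponding equality holds.

An \emph{exponential family of order $k\ge1$} is specified by continuous maps $T:\Theta\to\R^k$ and $B:\Theta\to\R$. It is the set $\G$ of possibility functions
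\begin{equation}
\label{eq:family}
g_{\lambda,\nu}(\theta)\propto\exp\big(\lambda\tp T(\theta)-\nu B(\theta)\big),\qquad\lambda\in\R^k,\ \nu\ge0 .
\end{equation}
This is the general exponential family of \citet{singh2025}, together with all powers of its members. Their conjugate family is the case $k=d$, $T=\mathrm{id}$, $B=A$ with $A$ convex. It contains the candidates $\exp(-\nu D_A(\theta\|\eta))$, where $D_A(y\|z)\doteq A(y)-A(z)-\nabla A(z)\tp(y-z)$. The choice $A=|\cdot|^2/2$ gives the isotropic Gaussians.

\section{Measuring the Loss of Precision}
\label{sec:setting}

Let $L(\theta,\eta)$ be the expected excess loss of $\theta$ on one observation when the true parameter is $\eta$. For a likelihood, it is the Kullback--Leibler divergence $\mathrm{KL}(p_\eta\|p_\theta)$. We call $L:\Theta^2\to[0,\infty)$ \emph{regular} if it is continuous, vanishes exactly on the diagonal, and satisfies
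\[
L(\theta,\eta)=\tfrac12\,\I(\eta)[\theta-\eta]\,(1+o(1))\quad\text{uniformly as }|\theta-\eta|\to0,
\]
for a continuous field $\I$ of positive definite matrices. After $n$ observations, the negative log-posterior is close in ratio to $nL(\cdot,\hat\theta_n)$, where $\hat\theta_n$ is the mode; see \eqref{eq:ratio} below. Since $\G$ is closed under powers, the factor $n$ plays no role, and we take $g^\star_\eta\doteq\exp(-L(\cdot,\eta))$ as the target.

Optimality alone says little, since the constant function $1$ is always optimal for the upper CBO. We therefore look at the best optimizer in the family. The \emph{inefficiency} of $\G$ is
\begin{equation}
\label{eq:inefficiency}
C_s(\G)\doteq\sup_{\eta\in\Theta^\circ}\ \inf_g\ \limsup_{\theta\to\eta}\left(\frac{\log g^\star_\eta(\theta)}{\log g(\theta)}\right)^{s}\in[1,\infty],
\end{equation}
where $g$ ranges over the members of $\G$ that are $s$-optimal for $g_\eta^\star$ and have a unique mode, and $\inf\emptyset=\infty$. A unique mode is also assumed by \citet{singh2025}. For smooth candidates, the limit superior is the largest ratio, over directions, between the two precision matrices. We say that $\G$ is \emph{$s$-exact} if, for every $\eta\in\Theta^\circ$, some such $g$ makes the limit superior equal to $1$.

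To assess the two bounds together, we use the \emph{sandwich factor}
\[
S(\G)\doteq\sup_{\eta\in\Theta^\circ}\ \inf\big\{S\ge1:\ g^S\preceq g^\star_\eta\preceq g\text{ for some }g\in\G\big\}.
\]
It is small when the family contains optimizers of both CBOs that agree up to a small change in the number of observations. Clearly $C_{\pm1}(\G)\le S(\G)$.

\begin{example}[Cauchy model]
\label{ex:cauchy}
Let $\Theta=[-R,R]^d$ with $R\ge2$, and observe the parameter with independent standard Cauchy noise in each coordinate. Then $L(\theta,\eta)=\sum_i\log(1+(\theta_i-\eta_i)^2/4)$ \citep{chyzak2019}, and $\I=I/2$. Concavity of the logarithm gives
\[
\frac{\log(1+R^2)}{4R^2}\,|\theta-\eta|^2\le L(\theta,\eta)\le\frac14|\theta-\eta|^2 .
\]
Hence the isotropic Gaussian family has $C_{+1}\le S\le R^2/\log(1+R^2)$.
\end{example}

\section{Lower Bounds for the Upper CBO}
\label{sec:lower}

Let $R_\Theta$ be the radius of the ball that has the same volume as $\Theta$. Below, $c_1\ge1$ is the absolute constant of Lemma~\ref{lem:packing}, and $c>0$ is an absolute constant that may change from line to line. Our first result concerns actual posteriors and needs no regularity.

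\begin{theorem}[Finite samples]
\label{thm:finite}
Let $\G$ have order $k$ and let $K\ge1$. There is a set $E\subset\Theta$ with $\vol E\le2^{-d}\vol\Theta$ such that the following holds. If a posterior satisfies $g^\star\ge e^{-K}$ and has a mode $\hat\theta\notin E$, then every $g\in\G$ that is optimal for the upper CBO has $g(\theta)>1/e$ at some point $\theta$ with
\[
|\theta-\hat\theta|\ \ge\ \tfrac12R_\Theta\,(c_1K)^{-k/(2d)} .
\]
\end{theorem}

\begin{theorem}[Inefficiency]
\label{thm:lower}
Let $L$ be regular, with $L\le M$ and $\I\succeq\iota I$ for some $\iota>0$, and let $\G$ have order $k$. If $k<d$, then $C_{-1}(\G)=C_{+1}(\G)=\infty$. If $k=d$, then
\[
C_{+1}(\G)\ \ge\ \frac{\iota R_\Theta^2}{2c_1M}.
\]
\end{theorem}

The cube $[-R,R]^d$ has $R_\Theta^2\ge2dR^2/(\pi e)$. In the Cauchy model $M=d\log(1+R^2)$, so every family of order $d$ satisfies
\[
C_{+1}(\G)\ \ge\ \frac{c\,R^2}{\log(1+R^2)} .
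\]
This matches Example~\ref{ex:cauchy}. Whatever the dimension, no choice of $A$ and no change of coordinates beats the isotropic Gaussian by more than an absolute constant.

The same loss appears with data. Under the prior $\pi=1$, the inequality $1+(u+v)^2\le2(1+u^2)(1+v^2)$ shows that $K=nd\log(2+8R^2)$ is valid for every Cauchy sample of size $n$. For $k=d$, the distance in Theorem~\ref{thm:finite} is then at least $cR/\sqrt{n\log R}$. The posterior itself falls to $1/e$ at a distance of about $2/\sqrt n$.

\begin{remark}
The obstruction is not due to non-convexity of the loss. With standard logistic noise, the loss is convex and $1$-Lipschitz in each coordinate. Then $M\le2Rd$ and $\iota=1/3$, which gives $C_{+1}(\G)\ge cR$ at order $d$.
\end{remark}

\section{Exact Families of Minimal Order}
\label{sec:exact}

We now show that Theorem~\ref{thm:lower} accounts for every obstruction that depends on the order. Put $k_{-1}\doteq d$ and $k_{+1}\doteq d+1$.

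\begin{theorem}[Exact families]
\label{thm:exact}
Let $L$ be regular and $s\in\{-1,+1\}$. There are a continuous injection $T:\Theta\to\R^{k_s}$ and a convex function $A$ on $\R^{k_s}$, differentiable at each point of $T(\Theta)$, such that $\Delta(\theta,\eta)\doteq D_A(T(\theta)\|T(\eta))$ satisfies
\begin{equation}
\label{eq:exact}
s\,(L-\Delta)\ge0\ \text{ on }\Theta^2,\qquad\frac{\Delta(\theta,\eta)}{L(\theta,\eta)}\to1\ \text{ uniformly as }|\theta-\eta|\to0,
\end{equation}
and is positive off the diagonal. For $s=+1$ one can take $A=|\cdot|^2/2$. In particular, the family \eqref{eq:family} with $B=A\circ T$ is $s$-exact.
\end{theorem}

Thus the conjugate family in suitable coordinates serves the lower CBO, and the isotropic Gaussian in one extra dimension serves the upper CBO. Neither family has a covariance parameter. The whole precision matrix is encoded in the fine structure of $T$ and $A$ near the mode.

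The proof adds faster and faster oscillations in the manner of \citet{nash1954} and \citet{kuiper1955}. Oscillating the potential lowers the precision, and oscillating into the extra dimension raises it. Both operations leave $\Delta$ almost unchanged on distant pairs. The difficulty is to keep the inequality in \eqref{eq:exact} at the scale of each oscillation, where an amplitude $\alpha$ disturbs $\Delta$ at order $\alpha$ but corrects the precision only at order $\alpha^2$. We therefore split every correction into many steps whose amplitudes are small compared with the remaining slack.

\begin{corollary}[Recovering the posterior]
\label{cor:bvm}
Let $x_1,x_2,\dots$ be i.i.d., and let $\ell(\cdot\,;x_1)$ have an integrable $C^2(\Theta)$ norm. Assume that $\mathbb E[\ell(\theta;x_1)-\ell(\eta_0;x_1)]=L(\theta,\eta_0)$ for a regular $L$ and some $\eta_0\in\Theta^\circ$, and that $\log\pi\in C^2(\Theta)$. Let $g_n^\star$ be the posterior for the loss $\sum_{i\le n}\ell(\cdot\,;x_i)$, with mode $\hat\theta_n$, and let $\Delta$ be as in Theorem~\ref{thm:exact}. Almost surely, there are $\nu_n\sim n$ such that $g_n\doteq\exp(-\nu_n\Delta(\cdot,\hat\theta_n))$ is $s$-optimal for $g_n^\star$ for all large $n$, and $\sup_\Theta|g_n-g_n^\star|\to0$.
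\end{corollary}

The next result shows that neither the change of coordinates nor the roughness can be dropped.

\begin{proposition}
\label{prop:necessary}
Let $\Theta$ be the unit ball and $d\ge2$.
\begin{enumerate}
\item For every $\kappa>1$ there is a regular $L$ for which the isotropic Gaussian family has $S\le\kappa$, while every family with $T=\mathrm{id}$ and $B\in C^2(\Theta^\circ)$ has $C_{\pm1}\ge\kappa$.
\item There is a regular polynomial $L$ for which every $s$-exact family with $T,B\in C^\infty(\Theta^\circ)$, for either sign $s$, has order $k\ge d(d+1)(d+5)/12-1$.
\end{enumerate}
\end{proposition}

\begin{remark}
Roughness is needed only for exactness. A single application of Lemma~\ref{lem:stage} gives a smooth family of order $k_s$ with $C_s\le e^{\varepsilon}$, for any $\varepsilon>0$.
\end{remark}

\section{Using Both Bounds Together}
\label{sec:sandwich}

\citet{singh2025} characterize the posterior as the only common optimizer of the two CBOs. The sandwich factor measures how nearly a family contains one. In contrast with the one-sided problems, no fixed order keeps it bounded.

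\begin{theorem}[Two-sided trade-off]
\label{thm:sandwich}
In the Cauchy model, for all $k\ge d$ and $R\ge2$,
\[
\frac{c\,R^{2d/k}}{\log(1+R^2)}\ \le\ \inf_{\G\text{ of order }k}S(\G)\ \le\ C_{k}\,R^{2d/k},
\]
where $c>0$ is absolute and $C_k$ depends only on $k$.
\end{theorem}

The upper bound comes from folding $\Theta$ into a small cube in $\R^k$ and using isotropic Gaussians there. So isotropic Gaussians in well-chosen features attain the optimal exponent at every order.

\section{Discussion}
\label{sec:discussion}

The two CBOs are dual when optimized over all possibility functions, but they have different costs within exponential families. The conjugate family of \citet{singh2025} has exactly enough parameters for the lower CBO and one too few for the upper CBO. When the loss grows much more slowly than a quadratic, a search for better conservative candidates has to add sufficient statistics, because changing the log-partition function cannot remove the loss.

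\paragraph{Limitations.} Theorem~\ref{thm:exact} is an existence result, and we do not propose its families as algorithms. They depend on $L$, so they presuppose that the true parameter determines the limiting shape of the posterior. Corollary~\ref{cor:bvm} comes with no rate, and convergence must be slow when $k-d$ is small. Indeed, for fixed $k>d$ in the Cauchy model, the distance in Theorem~\ref{thm:finite} drops to order $n^{-1/2}$ only when $n$ reaches $R^{2d/(k-d)}$, up to logarithms. A logarithmic gap remains in Theorem~\ref{thm:sandwich} for $k>d$.

\appendix

\section{Related Work}
\label{app:related}

\textbf{Possibilistic Inference.} The CBOs and the families studied here are due to \citet{singh2025}. Their framework has since been used for predictive uncertainty \citep{ni2026} and for unlearning \citep{montcho2026}, and the update rule has been given axiomatic foundations \citep{houssineau2026}. \citet{hieu2025} study the Gaussian limit of the exact posterior. \citet{cella2025} fit parametric approximations to inferential models under a different criterion. We are not aware of earlier bounds on the dimension that a family needs in order to optimize a CBO accurately.

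\textbf{Limits of Variational Families.} The results of \citet{wang2019} and \citet{margossian2024} on the loss of precision concern factorized probabilistic approximations. Our lower bounds hold for arbitrary continuous statistics and already apply when $d=1$.

\textbf{Hessian Metrics and Isometric Embeddings.} Matching $\I$ with a conjugate family at a fixed $\nu$ amounts to writing it as a Hessian metric. In smooth coordinates, this is locally possible for $d=2$ and generically impossible for $d\ge3$ \citep{amari2014,bryant2024}. The second part of Proposition~\ref{prop:necessary} adapts the counting argument of \citet{amari2014}. The rank-one decomposition and the oscillations in the proof of Theorem~\ref{thm:exact} follow \citet{nash1954} and \citet{kuiper1955}; see \citet{conti2009} for a modern account. For $s=+1$, their theorem gives the limit in \eqref{eq:exact}. Optimality for a CBO also requires the inequality in \eqref{eq:exact} between all pairs of points, which no statement about the metric alone provides.

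\textbf{Convex Geometry.} Our lower bounds reduce to the approximation of convex bodies by polytopes. The exponent goes back to \citet{dudley1974} and \citet{bronshteyn1975}, and the version of \citet{naszodi2020} makes our constants independent of the dimension. The folding of boxes used for Theorem~\ref{thm:sandwich} is a standard device; compare \citet{guth2007}.

\section{Proofs}
\label{app:proofs}

\subsection{Proofs of Results in Section~\ref{sec:lower}}

Let $\V\doteq\{-\log g:g\in\G\}$. This set is closed under multiplication by positive numbers, and each of its elements is a non-negative affine function of $(T,B)\in\R^{k+1}$.

We use the following theorem of \citet{naszodi2020}. There is an absolute constant $C_0\ge2$ such that, for every convex body $Q\subset\R^m$ with centroid $0$ and every $\varepsilon\in(0,1/2)$, some polytope $P$ with at most $C_0^m\varepsilon^{-(m-1)/2}$ vertices satisfies $(1-\varepsilon)Q\subset P\subset Q$.

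\begin{lemma}
\label{lem:packing}
Let $K\ge1$. Suppose that $\eta_1,\dots,\eta_N\in\Theta$ and $V_1,\dots,V_N\in\V$ satisfy $V_i(\eta_i)=0$ and $1\le V_i(\eta_j)\le K$ for $j\ne i$. Then $N\le(c_1K)^{k/2}$, with $c_1\doteq3C_0^4$.
\end{lemma}

\begin{proof}
We may assume $N\ge2$. Put $y_j\doteq(T,B)(\eta_j)$ and write $V_i=\varphi_i\circ(T,B)$ with $\varphi_i$ affine. The convex hull $Q$ of the $y_j$ is a convex body in its affine span, whose dimension $m$ lies between $1$ and $k+1$. Take its centroid as the origin, and let $P$ be the polytope above for $\varepsilon=1/(3K)$. For each vertex of $P$, fix a representation as a convex combination of the $y_j$.

We have $\varphi_i\le K$ on $Q$, so $\varphi_i((1-\varepsilon)y_i)=\varepsilon\varphi_i(0)\le1/3$. Since $(1-\varepsilon)y_i\in P$, some vertex $z=\sum_jt_jy_j$ of $P$ has $\varphi_i(z)\le1/3$. But $\varphi_i(z)\ge1-t_i$, so $t_i\ge2/3$. A vertex can have this property for only one index $i$. Hence $N\le C_0^{k+1}(3K)^{k/2}\le(3C_0^4K)^{k/2}$.
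\end{proof}

Let $E(K,\rho)$ be the set of $\eta\in\Theta$ for which some $V\in\V$ satisfies $V(\eta)=0$, $V\le K$ on $\Theta$, and $V(\theta)\ge1$ whenever $|\theta-\eta|\ge\rho$. Lemma~\ref{lem:packing} bounds the size of any $\rho$-separated subset of $E(K,\rho)$. Taking a maximal one, we can cover $E(K,\rho)$ by at most $(c_1K)^{k/2}$ balls of radius $\rho$. The volume of this cover, and hence the outer volume of $E(K,\rho)$, is at most
\begin{equation}
\label{eq:volume}
(\rho/R_\Theta)^d\,(c_1K)^{k/2}\,\vol\Theta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take $\rho=\frac12R_\Theta(c_1K)^{-k/(2d)}$, and let $E$ be the part of the cover that lies in $\Theta$. By \eqref{eq:volume}, $\vol E\le2^{-d}\vol\Theta$. If $g\succeq g^\star$, then $V=-\log g$ satisfies $V\le K$ and $V(\hat\theta)=0$. Since $\hat\theta\notin E(K,\rho)$, there is a $\theta$ with $|\theta-\hat\theta|\ge\rho$ and $V(\theta)<1$.
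\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $C_s(\G)<C<\infty$ and put $b\doteq\iota/(2C)$. By \eqref{eq:inefficiency}, for either sign, each $\eta\in\Theta^\circ$ has a function $V_\eta\in\V$ that vanishes only at $\eta$ and satisfies $V_\eta(\theta)\ge b|\theta-\eta|^2$ near $\eta$. This function is continuous on a compact set. It is therefore bounded, and there is a $\rho_\eta>0$ such that
\[
V_\eta(\theta)\ge b\rho^2\qquad\text{whenever }0<\rho\le\rho_\eta\text{ and }|\theta-\eta|\ge\rho .
\]
Let $F(M',j)\doteq\{\eta\in\Theta^\circ:V_\eta\le M',\ \rho_\eta\ge1/j\}$. Dividing $V_\eta$ by $b\rho^2$ shows that $F(M',j)\subset E(M'/(b\rho^2),\rho)$ for all small $\rho$. By \eqref{eq:volume}, the outer volume of $F(M',j)$ is at most
\[
\rho^{\,d-k}\,R_\Theta^{-d}\,(c_1M'/b)^{k/2}\,\vol\Theta .
\]
If $k<d$, letting $\rho\to0$ shows that $\Theta^\circ=\bigcup_jF(j,j)$ is a null set, which is impossible.

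If $k=d$ and $s=+1$, then $V_\eta\le L(\cdot,\eta)\le M$, so the sets $F(M,j)$ increase to $\Theta^\circ$. Lebesgue outer measure is continuous along increasing unions. Hence $R_\Theta^2\le c_1M/b=2c_1MC/\iota$, and we let $C\downarrow C_{+1}(\G)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Fix the sign $s$. A \emph{chart} is a pair $(T,A)$ of the following kind.
\begin{itemize}
\item For $s=-1$, $T$ is a smooth diffeomorphism of $\R^d$, and $A$ is smooth on $\R^d$ with $\nabla^2A\succ0$.
\item For $s=+1$, $T:\R^d\to\R^{d+1}$ is a smooth immersion that is injective on $\Theta$, and $A=|\cdot|^2/2$.
\end{itemize}
To a chart we attach its divergence, its metric and its data,
\[
\Delta(\theta,\eta)\doteq D_A(T(\theta)\|T(\eta)),\qquad G\doteq dT\tp\,\nabla^2A(T)\,dT,\qquad Z\doteq(T,\ A\circ T,\ \nabla A\circ T).
\]
The divergence is a fixed polynomial in $Z(\theta)$ and $Z(\eta)$, and it is positive on distinct pairs in $\Theta$. By Taylor's theorem, $\Delta(\theta,\eta)\sim\frac12G(\eta)[\theta-\eta]$ near the diagonal, locally uniformly in $\R^d$. We write $\|\cdot\|$ for the supremum norm on $\Theta$, and use primes for the objects attached to a second chart.

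\begin{lemma}[One step]
\label{lem:step}
For every $\tau>0$ there is a $\gamma>0$ with the following property. Take any chart, any vector $\xi\ne0$, any continuous $\beta:\Theta\to[0,\infty)$ with $\beta\,\xi\tp G^{-1}\xi\le\gamma$, and any $\varepsilon>0$. Then there is a chart with
\[
\|Z'-Z\|\le\varepsilon,\qquad\|G'-G-s\beta\,\xi\xi\tp\|\le\varepsilon,\qquad e^{-\tau}\Delta\le\Delta'\le e^{\tau}\Delta\ \text{ on }\Theta^2 .
\]
\end{lemma}

\begin{proof}
Choose $\alpha\in(0,1/10)$ so small that
\begin{equation}
\label{eq:alpha}
e^{-\tau/2}<\frac{1-2\alpha}{1+3\alpha}\qquad\text{and}\qquad\frac{1+2\alpha}{1-3\alpha}<e^{\tau/2}.
\end{equation}
For $a\in[0,\alpha]$, let $w(a,t)\doteq\sqrt{1+a\cos t}$ if $s=-1$, and $w(a,t)\doteq\sqrt{1+a^2\cos^2t}$ if $s=+1$. Let $m(a)$ be the mean of $w(a,\cdot)$ over $[0,2\pi]$. The function $s(m^2-1)$ is continuous, vanishes at $0$ and is strictly increasing. For $s=-1$, this holds because $m$ extends to an even, strictly concave function. Put $\gamma\doteq s(m(\alpha)^2-1)$. Both $w$ and $m$ lie in $[\sqrt{1-\alpha},\sqrt{1+\alpha}]$, so $|w/m-1|\le2\alpha$.

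Define the smooth fields $q\doteq1/(\xi\tp G^{-1}\xi)$ and $v\doteq qG^{-1}\xi$ on $\R^d$. Every vector can be written as $x=x_0+tv$ with $t=\xi\tp x$ and $\xi\tp x_0=0$, and then
\begin{equation}
\label{eq:split}
G[x]=G[x_0]+qt^2 .
\end{equation}
In particular $q\,\xi\xi\tp\preceq G$. Since $\beta/q\le\gamma$, the equation $(m(a)^2-1)q=s\beta$ has a continuous solution $\Theta\to[0,\alpha]$. We approximate it by a smooth, compactly supported $a:\R^d\to[0,\alpha]$, closely enough that
\[
H\doteq G+(m(a)^2-1)\,q\,\xi\xi\tp\qquad\text{satisfies}\qquad\|H-G-s\beta\,\xi\xi\tp\|\le\varepsilon/2 .
\]
Let $N$ be a large integer and $\phi(\theta)\doteq N\xi\tp\theta$. We abbreviate $w=w(a,\phi)$ and $m=m(a)$. All terms $O(1/N)$ below are uniform and vanish outside a fixed compact set.

\emph{Oscillation.} If $s=-1$, put $\tilde T\doteq T$ and $\tilde A\doteq A-(N^{-2}aq\cos\phi)\circ T^{-1}$. If $s=+1$, put $\tilde A\doteq A$ and $\tilde T\doteq T+N^{-1}a\sqrt q\,(\sin\phi)\,\mathbf n$, where $\mathbf n$ is a smooth unit normal field of $T$. In the second case $d\tilde T=dT+a\sqrt q\,(\cos\phi)\,\mathbf n\xi\tp+O(1/N)$. In both cases, differentiation gives
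\begin{equation}
\label{eq:oscillating}
\tilde G=G+(w^2-1)\,q\,\xi\xi\tp+O(1/N),
\end{equation}
which is positive definite everywhere when $N$ is large.

Let $\theta_N\ne\eta_N$ be points of $\R^d$ that converge to a common limit $z$ as $N\to\infty$ along some sequence. We claim that
\begin{equation}
\label{eq:local}
\text{all limit points of }\ \left(\frac{2\tilde\Delta(\theta_N,\eta_N)}{G(z)[\theta_N-\eta_N]}\right)^{1/2}\ \text{ lie in }[1-2\alpha,1+2\alpha].
\end{equation}
For $s=-1$, \eqref{eq:oscillating} gives $(1-2\alpha)\nabla^2A\preceq\nabla^2\tilde A\preceq(1+2\alpha)\nabla^2A$ on $\R^d$ for large $N$. The same bounds then hold between $D_A$ and $D_{\tilde A}$, which proves the claim. For $s=+1$ and large $N$, we have $|d\tilde T\,x-dT(z)x|\le2\alpha\,|dT(z)x|$ for all $x$ along the segment from $\eta_N$ to $\theta_N$. The claim follows by integrating along that segment.

\emph{Straightening.} We now remove the oscillation from the metric by a change of variable. The function $h(a,t)\doteq\int_0^t(w(a,u)/m(a)-1)\,du$ is smooth, periodic in $t$, and zero when $a=0$. Put
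\[
\chi(\theta)\doteq\theta+N^{-1}h(a(\theta),\phi(\theta))\,v(\theta).
\]
Then $d\chi=P+O(1/N)$, where $P\doteq I+(w/m-1)v\xi\tp$ has determinant $w/m\ge1-2\alpha$. For large $N$, the map $\chi$ is a local diffeomorphism that equals the identity outside a compact set. It is therefore a covering of $\R^d$, and so a diffeomorphism. Moreover $\chi^{-1}=\mathrm{id}+O(1/N)$.

Define $(T',A')\doteq(\tilde T\circ\chi^{-1},\tilde A)$. Since $\tilde T-T$, $\tilde A-A$ and $\nabla\tilde A-\nabla A$ are $O(1/N)$, we have $\|Z'-Z\|\to0$. Next, $P(x_0+tv)=x_0+(w/m)tv$, so \eqref{eq:split} gives
\[
H[Px]=G[x_0]+w^2qt^2=G[x]+(w^2-1)\,q\,(\xi\tp x)^2 .
\]
Comparing with \eqref{eq:oscillating}, we find $G'\circ\chi=(d\chi^{-1})\tp\,\tilde G\,d\chi^{-1}=H+O(1/N)$, where $d\chi^{-1}$ is the inverse matrix of $d\chi$. As $H$ does not depend on $N$, it follows that $\|G'-H\|\to0$. This gives the first two conclusions for large $N$.

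\emph{Comparison of the divergences.} Suppose that the third conclusion fails for infinitely many $N$, at pairs $\theta_N\ne\eta_N$ in $\Theta$. We may assume that both sequences converge. Their limits cannot be distinct, because $\Delta'\to\Delta$ uniformly and $\Delta$ is positive off the diagonal. Call the common limit $z$. The points $\tilde\theta_N\doteq\chi^{-1}(\theta_N)$ and $\tilde\eta_N\doteq\chi^{-1}(\eta_N)$ also tend to $z$.

By \eqref{eq:split}, $P-I$ has operator norm at most $2\alpha$ for the norm defined by $G$. So for large $N$, along the segment from $\tilde\eta_N$ to $\tilde\theta_N$, the matrix $d\chi-I$ has operator norm at most $3\alpha$ for the norm defined by $G(z)$. Integration gives
\[
\left(\frac{G(z)[\theta_N-\eta_N]}{G(z)[\tilde\theta_N-\tilde\eta_N]}\right)^{1/2}\in[1-3\alpha,1+3\alpha].
\]
We also have $\Delta'(\theta_N,\eta_N)=\tilde\Delta(\tilde\theta_N,\tilde\eta_N)$ and $2\Delta(\theta_N,\eta_N)\sim G(z)[\theta_N-\eta_N]$. By \eqref{eq:local} and \eqref{eq:alpha}, all limit points of $\Delta'/\Delta$ at these pairs lie in $(e^{-\tau},e^\tau)$, a contradiction. The third conclusion implies that $T'$ is injective on $\Theta$, so $(T',A')$ is a chart.
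\end{proof}

The \emph{slack} of a chart is the bounded function $r\doteq s\log(L/\Delta)$, defined on distinct pairs in $\Theta$. Its limit points at the diagonal are exactly the numbers $s\log(\I(\eta)[x]/G(\eta)[x])$ with $\eta\in\Theta$ and $x\ne0$. We call a chart \emph{strict} if $\inf r>0$.

\begin{lemma}[One stage]
\label{lem:stage}
For every strict chart and every $\varepsilon>0$, there is a strict chart with $\|Z'-Z\|\le\varepsilon$, with $r'\le r+\varepsilon$ everywhere, and with $r'\le\varepsilon$ in a neighbourhood of the diagonal.
\end{lemma}

\begin{proof}
Fix $0<\sigma<\frac13\min\{1,\varepsilon,\inf r\}$ and put $J\doteq e^{-2s\sigma}\I$. Then $s\log(\I[x]/J[x])=2\sigma<\inf r$, so $s(J-G)\succ0$ on $\Theta$. Following \citet{nash1954}, we write
\[
s(J-G)=\sum_{i=1}^p\beta_i\,\xi_i\xi_i\tp
\]
with constant vectors $\xi_i\ne0$ and continuous functions $\beta_i\ge0$. To see that this is possible, fix a basis $(E_l)$ of the symmetric matrices consisting of matrices of the form $\xi\xi\tp$. If $Q\succ0$, then $Q-t\sum_lE_l$ is a sum of matrices $\xi\xi\tp$ for small $t>0$. Every matrix near $Q$ equals this sum plus a combination of the $E_l$ whose coefficients are positive and continuous. A partition of unity on $\Theta$ gives the decomposition.

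The partial sums $G_i\doteq G+s\sum_{j\le i}\beta_j\xi_j\xi_j\tp$ lie between $G$ and $J$. Their eigenvalues are therefore bounded below, independently of the decomposition. Let $\gamma$ be given by Lemma~\ref{lem:step} for $\tau=\sigma/4$. By splitting each term into many equal terms, we may assume that $\beta_i\,\xi_i\tp G_{i-1}^{-1}\xi_i\le\gamma/2$ for all $i$.

We apply Lemma~\ref{lem:step} successively with $(\xi_1,\beta_1),\dots,(\xi_p,\beta_p)$, and denote the resulting metrics and slacks by $\hat G_i$ and $r_i$. The tolerances are taken small enough that the data move by at most $\varepsilon$ in total, and that
\begin{equation}
\label{eq:track}
\big|\log(\hat G_i[x]/G_i[x])\big|\le\sigma/4\qquad\text{on }\Theta,\text{ for all }x\ne0 .
\end{equation}
Since $e^{\sigma/4}<2$, this ensures the hypothesis of the next step. We show that the tolerances can also be chosen to maintain
\begin{equation}
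\label{eq:invariant}
\inf r_i>\sigma\qquad\text{and}\qquad\sup\,(r_i-r)<\sigma .
\end{equation}
This holds for $r_0=r$. Assume it for some $i<p$. As $G_i$ lies between $G$ and $J$, \eqref{eq:track} shows that the limit points at the diagonal are at least $7\sigma/4$ for $r_i$, and at most $\sigma/4$ for $r_i-r$. So there is a $\rho>0$ such that $r_i\ge3\sigma/2$ and $r_i-r\le\sigma/2$ when $|\theta-\eta|<\rho$. On these pairs, the next step changes the slack by at most $\sigma/4$, which preserves \eqref{eq:invariant}. On the compact set $|\theta-\eta|\ge\rho$, the divergence is bounded below, so the change in slack tends to $0$ uniformly with the tolerance. This proves \eqref{eq:invariant} for $i+1$.

The last chart is strict and has $r_p\le r+\varepsilon$. Since $G_p=J$, the limit points of $r_p$ at the diagonal are at most $9\sigma/4<\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
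By regularity, $L/|\theta-\eta|^2$ is bounded above and away from zero. Hence, for large $t$, we obtain a strict chart by taking $A=|\cdot|^2/2$, with $T(\theta)=t\theta$ if $s=-1$ and $T(\theta)=(\theta/t,0)$ if $s=+1$. Starting from it, apply Lemma~\ref{lem:stage} with $\varepsilon=2^{-j}$ for $j=1,2,\dots$, and now let $r_j$ denote the slack after stage $j$. The data converge uniformly to continuous maps $(T,B,\Lambda)$, so the divergences converge to
\[
\Delta(\theta,\eta)=B(\theta)-B(\eta)-\Lambda(\eta)\tp\big(T(\theta)-T(\eta)\big).
\]
For $l\ge j$ we have $0<r_l\le r_j+2^{-j}$. Thus $\Delta$ is positive off the diagonal, and
\[
0\le s\log(L/\Delta)\le r_j+2^{-j}\qquad\text{for every }j\ge1 .
\]
Since $r_j\le2^{-j}$ near the diagonal, both assertions of \eqref{eq:exact} follow. The identity $\Delta(\theta,\eta)+\Delta(\eta,\theta)=(\Lambda(\theta)-\Lambda(\eta))\tp(T(\theta)-T(\eta))$ shows that $T$ is injective.

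If $s=+1$, then $B=|T|^2/2$ and $\Lambda=T$, as required. If $s=-1$, define the convex function
\[
A(y)\doteq\max_{\eta\in\Theta}\big\{B(\eta)+\Lambda(\eta)\tp(y-T(\eta))\big\}.
\]
At $y=T(\theta)$, the expression in braces equals $B(\theta)-\Delta(\theta,\eta)$, whose only maximizer is $\eta=\theta$. Hence $A\circ T=B$, and by Danskin's theorem $A$ is differentiable at $T(\theta)$ with gradient $\Lambda(\theta)$. In both cases $\exp(-\Delta(\cdot,\eta))=g_{\Lambda(\eta),1}$, so the family is $s$-exact.
\end{proof}

\subsection{Proofs of the Other Results in Section~\ref{sec:exact}}

\begin{proof}[Proof of Corollary~\ref{cor:bvm}]
Let $U_n\doteq n^{-1}(\sum_{i\le n}\ell(\cdot\,;x_i)-\log\pi)$. By the strong law of large numbers in the separable Banach space $C^2(\Theta)$, almost surely $U_n$ converges in $C^2$ to $L(\cdot,\eta_0)$ plus a constant. Hence $\hat\theta_n\to\eta_0$, and $\nabla U_n(\hat\theta_n)=0$ for large $n$. We claim that
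\begin{equation}
\label{eq:ratio}
\varepsilon_n\doteq\sup_{\theta\ne\hat\theta_n}\left|\log\frac{U_n(\theta)-U_n(\hat\theta_n)}{L(\theta,\hat\theta_n)}\right|\to0 .
\end{equation}
It is enough to consider convergent sequences $\theta_n\to\theta$. If $\theta\ne\eta_0$, the numerator and the denominator both tend to $L(\theta,\eta_0)>0$. If $\theta=\eta_0$, both are asymptotic to $\frac12\I(\eta_0)[\theta_n-\hat\theta_n]$, by Taylor's theorem and by regularity.

Put $\nu_n\doteq ne^{-s\varepsilon_n}$ once $\varepsilon_n$ is finite. Then $g_n$ is $s$-optimal by \eqref{eq:exact} and \eqref{eq:ratio}. Given $\delta>0$, there is a $\rho>0$ such that $\log g_n/\log g_n^\star\in[e^{-\delta},e^\delta]$ for $0<|\theta-\hat\theta_n|<\rho$ and large $n$. At those points $|g_n-g_n^\star|\le\delta$, because $u\mapsto\exp(-e^u)$ is $1$-Lipschitz. For $|\theta-\hat\theta_n|\ge\rho$, both functions tend to $0$ uniformly.
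\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
\emph{Part 1.} Let $z(\eta)\doteq(\eta_1-\eta_2,\eta_1+\eta_2,0,\dots,0)$ and $\I\doteq I+\frac{\kappa-1}2zz\tp$, and take $L(\theta,\eta)\doteq\frac12\I(\eta)[\theta-\eta]$. Since $I\preceq\I\preceq\kappa I$, the isotropic Gaussian family has $S\le\kappa$.

Now let $T=\mathrm{id}$ and $B\in C^2$. On the circle of radius $\rho<1$ in the first two coordinates, choose a point $\eta$ that maximizes $\eta\tp\nabla B(\eta)-B(\eta)$. Let $e$ and $e'$ be the radial and counterclockwise tangent unit vectors there. The first-order condition reads $e\tp\nabla^2B(\eta)e'=0$, so $\nabla^2B(\eta)[e+e']=\nabla^2B(\eta)[e-e']$. On the other hand, $z(\eta)=\rho(e+e')$ gives $\I(\eta)[e+e']/\I(\eta)[e-e']=1+(\kappa-1)\rho^2$.

A candidate with mode $\eta$ has precision $\nu\nabla^2B(\eta)$. If it is $s$-optimal, the limits of the ratio in \eqref{eq:inefficiency} along $e+e'$ and $e-e'$ are both at least $1$. The larger one is therefore at least $1+(\kappa-1)\rho^2$. Let $\rho\to1$.

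\emph{Part 2.} There are $p\doteq d(d+1)(d+5)/6$ multi-indices $\alpha$ with $|\alpha|\in\{2,3\}$. Let $m$ be the largest integer with $2m<p$, and choose $j$ so large that $2m\binom{j+3+d}{d}<p\binom{j+d}{d}$. For smooth $\R^m$-valued maps $\Psi$ and $\mu$, consider the $\R^p$-valued map $(\mu\tp\partial^\alpha\Psi)_\alpha$. Its $j$-jet at a point, that is, its list of derivatives of order at most $j$, is a fixed polynomial function of the $(j+3)$-jets of $\Psi$ and $\mu$. By the choice of $j$, all such $j$-jets lie in one Lebesgue null set $\mathcal N$.

For a polynomial map $F=(F_\alpha):\R^d\to\R^p$ of degree at most $j$, put
\[
L_F(\theta,\eta)\doteq\sum_\alpha F_\alpha(\eta)\,(\theta-\eta)^\alpha/\alpha!\,.
\]
This is regular for all $F$ near the constant map that gives $|\theta-\eta|^2/2$. Taking the $j$-jet at a given point is a linear isomorphism on the space of such $F$. We can therefore fix an $F$ for which $L_F$ is regular and whose $j$-jet avoids $\mathcal N$ at every rational point.

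Suppose that a smooth family with $k+1\le m$ is $s$-exact for $L_F$. Let $\Psi\doteq(T,B)$, padded with zeros. For each $\eta\in\Theta^\circ$, there is a vector $\mu_\eta$ such that $\mu_\eta\tp(\Psi-\Psi(\eta))-L_F(\cdot,\eta)$ has constant sign and is $o(|\theta-\eta|^2)$. Its cubic Taylor term is odd and has constant sign, so it vanishes too. Thus $F(\eta)=D(\eta)\mu_\eta$, where $D$ is the matrix with rows $(\partial^\alpha\Psi)\tp$. On the non-empty open set where the rank of $D$ is largest, its pseudo-inverse $D^+$ is smooth. There $F=D\mu$ with the smooth map $\mu\doteq D^+F$. At a rational point of this set, the $j$-jet of $F$ lies in $\mathcal N$, a contradiction. Hence $k+1\ge p/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sandwich}}

\begin{proof}[Proof of the lower bound]
In the Cauchy model, $L$ is symmetric. Choose a maximal set $\eta_1,\dots,\eta_N\in\Theta^\circ$ with $L(\eta_i,\eta_j)\ge d$ for $i\ne j$. The sets $\{L(\cdot,\eta_i)<d\}$ cover $\Theta^\circ$, and each has volume at most $e^d\int_{\R^d}e^{-L(\theta,0)}d\theta=(2\pi e)^d$. Hence $N\ge(R/(\pi e))^d$.

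Let $S>S(\G)$ and choose $g_i\in\G$ with $g_i^S\preceq g^\star_{\eta_i}\preceq g_i$. The functions $V_i\doteq-(S/d)\log g_i$ lie between $L(\cdot,\eta_i)/d$ and $SL(\cdot,\eta_i)/d$. They satisfy the hypotheses of Lemma~\ref{lem:packing} with $K=S\log(1+R^2)$. Thus $c_1S\log(1+R^2)\ge(R/(\pi e))^{2d/k}\ge R^{2d/k}/(\pi e)^2$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Call a map $F$ a \emph{folding} with constant $C$ if
\[
C^{-1}\min\{1,|x-y|\}\le|F(x)-F(y)|\le C|x-y|\qquad\text{for all }x,y .
\]
Compositions of foldings, and their products with identity maps, are foldings whose constants depend only on the original ones.

We first show that, for $1\le b\le w\le a$, there is a folding of $[0,a]\times[0,b]$ into $[0,w]\times[0,ab/w]$ with an absolute constant. Let $\Gamma:\R\to\R^2$ be the unit-speed serpentine curve made of the segments $[0,w]\times\{4bj\}$, $j\in\mathbb Z$, joined alternately on the right and on the left by semicircles of radius $2b$. Let $\Gamma(0)=0$, and let $\mathbf n$ be a continuous unit normal.

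The map $F(x,y)\doteq\Gamma(x)+y\,\mathbf n(x)$ is a homeomorphism from the strip $|y|\le3b/2$ onto the closed $3b/2$-neighbourhood of $\Gamma$, which is a chain of rectangles and half-annuli. It multiplies lengths of curves by factors in $[1/4,7/4]$. If two points of $[0,a]\times[0,b]$ have images within $b/2$ of each other, the segment between the images stays in this neighbourhood. The points are then at most $4$ times as far apart as their images. So $F$ is a folding of the rectangle with constant $4$. Its image has width at most $w+6b\le10w$ and height at most $4b(a/w+1)+2b\le10ab/w$. Dividing by $10$ and translating proves the claim.

Now regard $\Theta$ as a face of a box in $\R^k$ with $d$ sides of length $2R$ and $k-d$ sides of length $1$. The geometric mean of the sides is $w\doteq(2R)^{d/k}$. As long as the box is not a cube, choose sides $a>w>b$ and use the claim to replace them by $w$ and $ab/w$. This preserves the volume, keeps all sides at least $1$, and increases the number of sides equal to $w$. After at most $k$ moves we obtain a folding $T:\Theta\to[0,w]^k$.

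Put $t\doteq|\theta-\eta|$ and $\Delta\doteq|T(\theta)-T(\eta)|^2$. With implied constants that depend only on $k$ (recall that $d\le k$), we have
\[
\min\{1,t^2\}\lesssim\Delta\lesssim\min\{t^2,w^2\}\qquad\text{and}\qquad L\asymp\log(1+t^2).
\]
Since $t\le2R\sqrt d$ and $u/\log(1+u)$ is increasing, it follows that
\[
\sup\frac L\Delta\lesssim\log R\qquad\text{and}\qquad\sup\frac\Delta L\lesssim\frac{w^2}{\log(1+w^2)}\lesssim\frac{R^{2d/k}}{\log R}.
\]
Let $\nu\doteq1/\sup(\Delta/L)$. The function $g=\exp(-\nu\Delta(\cdot,\eta))$ belongs to the family of order $k$ with statistics $T$ and $B=|T|^2$. It satisfies $g^S\preceq g_\eta^\star\preceq g$ for $S=\sup(L/\Delta)\,\sup(\Delta/L)\lesssim R^{2d/k}$.
\end{proof}

\end{document}
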